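# The Limit Shape of the Completely Positive Factorizations of a Dense Random Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A=BB^T$, where the $n\times r$ matrix $B$ has independent entries uniform on $(0,1)$. This paper asks what all the completely positive factorizations of $A$ with $r$ columns look like. They all approximate $B$ column by column if and only if $n/r^2\to\infty$. When $n/r^2\to\alpha$, their set has a deterministic limit. Each factorization essentially transforms a bounded number of columns by an orthogonal matrix $U$, and an explicit capacity of $U$ is the sharp threshold in $\alpha$ for this to be possible. In particular, $k$ columns $b$ can be replaced by approximately $\mathbf 1-b$ up to a threshold $\alpha_k$, where $\alpha_1\approx1.277$ and $\alpha_k\sim\sqrt{\pi/(2k)}$. Beyond $\alpha_k$, these factorizations turn into spurious local minimizers of the exterior point model of Zhang and Li.

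## 1 Introduction

A completely positive factorization (CPF) writes a symmetric matrix as $A=BB^T$ with $B\ge0$ entrywise. It is *strict* if the number of columns is minimal. If $B\in\mathbb R^{n\times r}$ has rank $r$, the strict factors of $A$ are the matrices $BQ$ with $Q$ in
$$\mathbb S=\{Q\in O(r):BQ\ge0\}.$$

Several algorithms search for such a transformation [7, 8]. The exterior point method of Zhang and Li [17] starts from any full column rank factorization $A=WW^T$ and minimizes
$$f(X)=\tfrac14\|XX^T-I\|_F^2+\tfrac\lambda2\|(WX)_-\|_F^2,\qquad t_-=\min\{t,0\}.$$
Their basic test matrices are built from a dense factor with uniform random entries. They observed that the method often fails at a special rank depending on $n$ (their Phenomenon A), and left this unexplained.

The theory of uniqueness says little about these matrices. The sufficient condition of Huang, Sidiropoulos and Swami [8] needs $r-1$ zeros in each column of $B$. Infinitesimal rigidity in the sense of Krone and Kubjas [10] needs more than $r(r-1)/2$ zeros in total. For a positive $B$, the set $\mathbb S$ always contains a neighborhood of $I$ in $O(r)$. On the other hand, Plumbley's theorem [14] shows that only permutations survive when $r$ is fixed and $n=\infty$. To our knowledge, the shape of $\mathbb S$ between these two statements has not been considered. Spurious local minima are known in constructed instances of a different nonnegative low-rank model [16], and a reflection that gives a second factorization for $r=3$ appears in [11].

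In this paper, we ask how far a strict CPF of such a matrix can be from $B$, and in which directions. The critical scale is $n\asymp r^2$. At this scale a few columns can change completely, because the remaining columns compensate by moving about $1/r$ each. We compute exactly how much they can compensate. This gives the limit of $\mathbb S$, and an infinite sequence of sharp thresholds at which global minimizers of $f$ become local ones.

The proofs use the identity $\|Q^T\mathbf 1\|^2=r$ as in [8], Gordon's inequality [6] combined with convex duality [15], its block form [1], and the Lindeberg method [4, 13]. The passage from approximate to exact nonnegativity uses leave-one-out stability [3] and a reserved block of coordinates in the spirit of Kim and Roche [9].

Section 2 defines the capacity and states the results. Section 3 shows that few columns can move. Section 4 gives matching bounds for the penalty term of $f$, and Section 5 proves the theorems. Two lemmas are proved in the appendices.

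## 2 The capacity of an orthogonal matrix

### 2.1 The random model

Let $B=(b_{ij})$ have independent entries uniform on $(0,1)$. Unless stated otherwise, $r\to\infty$ and $n/r^2\to\alpha\in(0,\infty)$. We take $W=B$ and $X\in\mathbb R^{r\times r}$, since another choice of $W$ only rotates $X$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(r^{-p})$ for every $p$. The symbol $\tilde O$ hides powers of $\ell=\log r$, and $c,C$ are positive constants independent of $r$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm, and $\mathbf 1$, $J$ for all-ones vectors and matrices. Matrices are compared by their columns:
$$d(X,X')=\max_j\|x_j-x_j'\|.$$
For $U\in O(k)$ and an ordered set $S$ of $k$ indices, $U_S\in O(r)$ acts as $U$ on $S$ and as the identity elsewhere.

Let $z$ be uniform on the cube $[-1,1]^k$, and let $g$ be an independent standard normal variable. Call $w\in\mathbb R^k$ *admissible* for $U$ if $u_j^Tw\ge\|u_j\|_1$ for every column $u_j$. This means that $U^T$ maps the translated cube $w+[-1,1]^k$ into the nonnegative orthant. Define the affine function
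$$\zeta_w(z)=\tfrac12\big(\|z+w\|^2-\|z+\mathbf 1\|^2\big)$$
and the *capacity*
$$\operatorname{cap}(U)=\sup\Big\{\frac{3\tau^2}{\mathrm E(\zeta_w(z)+\tau g)_+^3}:\ \tau>0,\ w\text{ admissible for }U\Big\}.$$

### 2.2 Main results

**Theorem 1.** *The following statements hold.*

*(a) If $U\in O(k)$, $\alpha<\operatorname{cap}(U)$ and $\delta>0$, then w.o.p. for every $S$ there is $Q\in\mathbb S$ with $d(Q,U_S)\le\delta$.*

*(b) If $U\in O(k)$ and $\alpha>\operatorname{cap}(U)$, then there is $\delta>0$ such that w.o.p. $d(Q,U_S)>\delta$ for all $Q\in\mathbb S$ and all $S$.*

*(c) For every $\delta>0$ there is $k_0$ such that w.o.p. every $Q\in\mathbb S$, after a permutation of its columns, satisfies $d(Q,U_S)\le\delta$ for some $S$ and some $U\in O(k)$ with $k\le k_0$ and $\operatorname{cap}(U)\ge\alpha-\delta$.*

**Corollary 2.** *For an arbitrary sequence $n=n(r)\ge r$, the largest $d$-distance from a point of $\mathbb S$ to the set of permutation matrices tends to zero in probability if and only if $n/r^2\to\infty$.*

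Consider $U=-I_k$. The admissible vectors are $w\le-\mathbf 1$, and $\zeta_w$ is pointwise smallest on the cube at $w=-\mathbf 1$, where it equals $\zeta_*=-2z^T\mathbf 1$. Hence
$$\alpha_k:=\operatorname{cap}(-I_k)=\max_{\tau>0}\frac{3\tau^2}{\mathrm E|z^T\mathbf 1+\tau g|^3}.$$
The corresponding factors have approximately $\mathbf 1-b$ in place of $k$ columns $b$ of $B$. Jensen's inequality gives $\alpha_1>\alpha_2>\cdots$, and the central limit theorem gives $\sqrt k\,\alpha_k\to\sqrt{\pi/2}$. With $\varphi$ the normal density,
$$\alpha_1=\max_{t>0}\frac{12t^2}{(t^4+6t^2+3)\mathrm P(|g|\le t)+2(t^3+5t)\varphi(t)}\approx1.277 .$$
When these reflected factorizations disappear, they remain visible to the exterior point model.

**Theorem 3.** *Let $\alpha>\alpha_k$, and let $\lambda>0$ satisfy $\lambda r^2\to\lambda_0\in[0,\infty)$. There are $f_*,c,\delta>0$ such that w.o.p., for every $S$ of size $k$,*
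$$8f(X)/\lambda\ \ge\ f_*+c\,d(X,(-I_k)_S)-o(1)\qquad\text{whenever } d(X,(-I_k)_S)\le\delta,$$
*and the minimum of $8f/\lambda$ over this neighborhood is $f_*+o(1)$. In particular, $f$ has a local minimizer with positive value within distance $o(1)$ of each $(-I_k)_S$.*

The parameter $\lambda=2/\|W\|_2^2$ of [17] is of order $r^{-3}$, so it is covered by $\lambda_0=0$.

### 2.3 A convex functional

For an affine function $\zeta$ on $[-1,1]^k$, let
$$G(\zeta)=\min_{\tau\ge0}\Big\{\Big(\frac\alpha6\mathrm E(\zeta(z)+\tau g)_+^3\Big)^{1/2}-\frac\tau{\sqrt2}\Big\}.\tag{1}$$
The expression in braces is jointly convex and grows like $\tau^{3/2}$. Thus $G$ is finite, convex and continuous. It is nondecreasing for the pointwise order on the cube. Also, $\alpha<\operatorname{cap}(U)$ if and only if $G(\zeta_w)<0$ for some admissible $w$.

For a function of $(m,z,g)$, write $\mathcal I(\cdot)=\frac\alpha2\int_0^\infty\mathrm E(\cdot)\,dm$.

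**Lemma 4.** *Suppose $G(\zeta)>0$, and let $\tau$ attain (1). Let $\phi$ be the positive multiple of $(\zeta(z)+\tau g-m)_+$ with $\mathcal I(\phi^2)=1$. Then*
$$\mathcal I(g\phi)=1/\sqrt2,\qquad \mathcal I((\zeta-m)\phi)=G(\zeta).$$
*Moreover, $G$ is differentiable at $\zeta$, and its derivative is a positive multiple of evaluation at a point $\bar z\in(-1,1)^k$.*

*Proof.* The first term in (1) is $\mathcal I((\zeta+\tau g-m)_+^2)^{1/2}$. At $\tau=0$ it is positive and has zero derivative in $\tau$, so the minimizer is positive. Stationarity gives the first identity. The first term also equals $\mathcal I((\zeta+\tau g-m)\phi)$, which gives the second.

With $\tau$ frozen, the expression in (1) is a differentiable function touching the convex function $G$ from above at $\zeta$. So $G$ has the same derivative, $\zeta'\mapsto\mathcal I(\zeta'\phi)=\mathcal I(\phi)\zeta'(\bar z)$. Here $\bar z=\mathcal I(z\phi)/\mathcal I(\phi)$ is the mean of a density on the cube. $\square$

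## 3 Localization

Let $\Xi=2B-J$, with rows $\xi_i^T$. Its entries are uniform on $(-1,1)$. For a matrix $X$ put
$$h=X^T\mathbf 1,\qquad \Phi(x)=\|(2Bx)_-\|^2,\qquad\Phi(X)=\sum_j\Phi(x_j).$$
Then $2BX=\Xi X+\mathbf 1h^T$ and $8f/\lambda=(2/\lambda)\|XX^T-I\|_F^2+\Phi(X)$.

We use the Vapnik–Chervonenkis (VC) inequality in the following form [2]. For each $c_1>0$ there are $C_1,c$ such that, for $N\ge C_1r$ independent identically distributed points in $\mathbb R^r$, all half-spaces have empirical frequency within $c_1$ of their probability, except with probability $e^{-cN}$.

**Lemma 5.** *Fix $k\ge1$ and $\epsilon>0$, and let $p(v)=\max\{\|v\|/2,\ \sum_{l\le k}|v_l|-\epsilon\|v\|\}$. There is $C$ such that for any $n\ge Cr$ the following holds w.o.p. If $\|x\|\le2$ and $\Phi(x)\le n/C$, then for every index $l$,*
$$\mathbf 1^Tx\ge|x_l|+p(x-x_le_l)-C(\Phi(x)/n)^{1/3}-Cr/n .$$

*Proof.* There is $c_1>0$ with $\mathrm P(\xi_1^Tv\le-p(v))\ge2c_1$ for every fixed $v$. For the first term of $p$, use symmetry and the Paley–Zygmund inequality. For the second, put the first $k$ coordinates within $\epsilon/\sqrt k$ of the appropriate endpoints and use the symmetry of the rest.

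Fix $l$, a sign $s$, and $N$ with $C_1r\le N\le n$. Select the $N$ rows with the smallest $s\xi_{il}$. This selection is independent of the other columns. Except with probability $2e^{-cN}$, all these rows have $1+s\xi_{il}\le4N/n$, and for every $v$ with $v_l=0$ at least $c_1N$ of them have $\xi_i^Tv\le-p(v)$. This follows from the Chernoff and VC inequalities. Take a union bound over $l,s,N$.

Now let $v=x-x_le_l$ and $\theta=|x_l|+p(v)-\mathbf 1^Tx$, and suppose $\theta>0$. Take $s$ to be the sign of $x_l$ and $N=\lfloor n\min\{\theta,1\}/16\rfloor$. If $N<C_1r$, then $\theta\le Cr/n$. Otherwise $c_1N$ rows have $(2Bx)_i\le8N/n-\theta\le-\theta/2$. Then $\Phi(x)\ge cn\theta^2\min\{\theta,1\}$, which proves the claim. $\square$

**Proposition 6.** *There is an absolute constant $C$ such that for any $n\ge Cr$, w.o.p. every $Q\in\mathbb S$ satisfies, after a permutation of its columns,*
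$$\sum_j\|q_j-e_j\|\le C\Big(\frac{r^2}n+\frac{r^4}{n^2}\Big),\qquad\sum_j|h_j-1|\le C\frac{r^2}n .$$

*Proof.* Let $\tilde q_j$ be a signed coordinate vector nearest to $q_j$, and let $d_j=\|q_j-\tilde q_j\|$. We claim that
$$h_j\ge1+cd_j-Cr/n.\tag{2}$$
If $d_j\le1/4$ and $\tilde q_j=\pm e_l$, then $v=q_j-q_{lj}e_l$ satisfies $\|v\|\le d_j\le\sqrt2\|v\|$ and $|q_{lj}|\ge1-\|v\|^2$. So Lemma 5 gives (2).

For the other columns, by the VC inequality it suffices to find $c>0$ such that $\mathrm P(\xi_1^Tq\le-1-c)\ge c$ for all unit vectors $q$, of any dimension, at distance more than $1/4$ from every $\pm e_l$. Suppose a sequence of such vectors violates this with $c\to0$. Sort their coordinates by decreasing modulus and pass to a coordinatewise limit $q^\infty$. By the Lindeberg theorem, $\xi_1^Tq$ converges in law to
$$\sum_lq_l^\infty\xi_{1l}+\big((1-\|q^\infty\|^2)/3\big)^{1/2}g .$$
This limit is at least $-1$ almost surely. Hence $\|q^\infty\|=1$ and $\|q^\infty\|_1\le1$, so $q^\infty=\pm e_1$, a contradiction. This proves (2).

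Since $\|h\|^2=r$, we have $\sum h_j\le r$. Summing (2) gives $\sum_j(d_j+|h_j-1|)\le Cr^2/n$. Since $\sum h_jq_j=\mathbf 1$, the integer vector $\sum\tilde q_j-\mathbf 1$ has norm at most $Cr^2/n$. Thus all but $Cr^4/n^2$ of the vectors $e_l$ occur among the $\tilde q_j$. Move the corresponding columns to the positions $l$. $\square$

## 4 Bounds on the penalty term

From now on $n/r^2\to\alpha$ and $S=\{1,\dots,k\}$. There are at most $r^k$ choices of $S$, so conclusions that hold w.o.p. hold for all of them together. Let $z_i$ consist of the first $k$ entries of $\xi_i$.

### 4.1 A comparison lemma

Only very small entries of $B$ constrain the columns outside $S$. Put
$$m_{ij}=2rb_{ij},\qquad M=\ell^{11},\qquad Z=\{(i,j):j>k,\ m_{ij}\le M\}.$$
By Chernoff's inequality, w.o.p. each row of $Z$ has at most $M$ elements, each column has at most $\alpha Mr$, and any two columns share at most $\alpha M^2$ rows. We assume these *degree bounds* throughout.

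For $j>k$ define $\hat\xi_{ij}$ as follows. On $Z$ it is a fresh uniform variable on $(-1,1)$. Off $Z$ it is the image of $\xi_{ij}$ under the increasing affine map from $(-1+M/r,1)$ onto $(-1,1)$. Then $\hat\Xi$ has independent uniform entries, and it is independent of the *data* consisting of $Z$, the $m_{ij}$ on $Z$, and the $z_i$. Off $Z$ we have $|\xi_{ij}-\hat\xi_{ij}|\le M/r$. Hence $\sum_{j>k}|\xi_{ij}-\hat\xi_{ij}|\le3M$ for every $i$.

Let $g_{ij}$ be independent standard normal variables. If $\Theta$ is $(\zeta(z)+\tau g-m)_+$ times a fixed polynomial, then w.o.p.
$$\frac1r\sum_{i:(i,j)\in Z}\Theta(m_{ij},z_i,g_{ij})=\mathcal I(\Theta)+o(1)\quad\text{for all }j>k.\tag{3}$$
This is Bernstein's inequality after truncation at $|g_{ij}|\le\ell$, since $m_{ij}$ is uniform on $(0,2r)$. By Markov's inequality, w.o.p. the data are such that (3) also holds w.o.p. given the data.

Let $F\subset\{k+1,\dots,r\}$, and let $\hat\Xi_F$ consist of the corresponding columns. A set of $F\times F$ matrices is *flat* if $\|K\|_2+\sqrt r\max|K_{lj}|=\tilde O(1)$ on it. Columns of $K$ and $Y$ are written $K_j$ and $Y_j$.

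**Lemma 7.** *Condition on the data. Let $\mathcal K$ be a flat set of $F\times F$ matrices, and let $\mathcal Y$ be a set of $n\times F$ matrices supported on $Z$ with entries in $[0,M]$. Assume both are nonempty, compact, convex and nonrandom. Let $\psi$ be a nonrandom concave function on $\mathcal Y$ with Lipschitz constant $r^{O(1)}$. Put*
$$\operatorname{val}(\mathcal K)=\min_{K\in\mathcal K}\max_{Y\in\mathcal Y}\{\langle Y,\hat\Xi_FK\rangle+\psi(Y)\},$$
$$\mathcal A(K,Y)=\frac1{\sqrt3}\sum_{j\in F}\big(\|K_j\|g_j^TY_j+\|Y_j\|\gamma_j^TK_j\big)+\psi(Y),$$
*where $g_j=(g_{ij})_i$ and the $\gamma_j$ are the columns of an independent standard Gaussian $F\times F$ matrix $\Gamma$. Then*
$$\mathrm E\min_K\max_Y\mathcal A-\tilde O(r^{11/6})\le\mathrm E\operatorname{val}(\mathcal K)\le\mathrm E\max_Y\min_K\mathcal A+\tilde O(r^{11/6}).$$
*For large $r$, $\operatorname{val}(\mathcal K)$ is within $r^{11/6}$ of its mean except with probability $e^{-r^{3/2}}$. This last statement only needs bounded column norms on $\mathcal K$.*

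The proof is in Appendix A.

### 4.2 Upper bound

**Proposition 8.** *Let $U\in O(k)$, and let $u_j^Tw>\|u_j\|_1$ for all $j$. Fix $\eta\in\mathbb R$ and $\kappa>0$, and put $\zeta=\zeta_w-\eta/2+\kappa$. W.o.p. there is $Q\in O(r)$ such that $X=(I+\frac\eta{2r^2}J)Q$ satisfies*
$$d(X,U_S)=o(1),\qquad\Phi(X)\le G(\zeta)_+^2+o(1).$$
*If $G(\zeta)<0$, then $Q$ can be chosen so that $\Phi(X)=0$.*

*Proof.* Split $\{k+1,\dots,r\}$ into a reserved set $I_0$ of size $\lceil r/\ell\rceil$ and the rest $F$. Submatrices are extended by zeros when necessary. Let $\tau$ attain (1) for $\zeta$.

*Step 1: a convex problem.* Let $\mathcal K$ consist of the skew-symmetric $F\times F$ matrices with
$$K\mathbf 1=0,\qquad\|K_j\|\le2\tau+1,\qquad\|K\|_2\le\ell,\qquad|K_{lj}|\le\ell/\sqrt r .$$
Let $\chi(t)=\max_{0\le y\le M}(yt-y^2/2)$, which equals $t_+^2/2$ for $t\le M$. Put
$$\mathcal L(K)=\sum_{(i,j)\in Z,\ j\in F}\chi\big(\zeta(z_i)-m_{ij}+(\hat\Xi_FK)_{ij}\big).$$
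Then $\min_{\mathcal K}\mathcal L=\operatorname{val}(\mathcal K)$, where $\mathcal Y$ is the full box and $\psi(Y)=\sum Y_{ij}(\zeta(z_i)-m_{ij})-\|Y\|_F^2/2$.

In $\mathcal A$ choose $K=-\tau\sqrt{3/(2|F|)}\,\Pi(\Gamma-\Gamma^T)\Pi$, where $\Pi$ projects onto $\mathbf 1^\perp$. Standard Gaussian estimates show that w.o.p. $K\in\mathcal K$ and, for all $j$,
$$\|K_j\|=\sqrt3\tau+\tilde O(r^{-1/2}),\qquad\gamma_j^TK_j=-(\tau+o(1))\sqrt{3r/2}.$$
By (3) and the Cauchy–Schwarz inequality, column $j$ contributes to $\mathcal A$ at most
$$\sqrt r\,\|Y_j\|(G(\zeta)+o(1))-\tfrac12\|Y_j\|^2\le\tfrac r2(G(\zeta)+o(1))_+^2 .$$
On the exceptional event choose $K=0$. Lemma 7 now gives, w.o.p.,
$$2\min_{\mathcal K}\mathcal L\le r^2(G(\zeta)+o(1))_+^2+\tilde O(r^{11/6}).$$

*Step 2: the entries outside $Z$.* Let $K$ minimize $\mathcal L(K)+r\ell^{-16}\|K\|_F^2$ over $\mathcal K$. Let $K^{(i)}$ be the minimizer when the terms of row $i$ are omitted. It is independent of row $i$ of $\hat\Xi$, so Hoeffding's inequality gives $|(\hat\Xi_FK^{(i)})_{ij}|\le\ell$ for all $i,j$ w.o.p.

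Also w.o.p., each row has at most $\ell^2$ entries with $m_{ij}\le2\ell$. Hence the omitted terms add up to at most $2\ell^4$ at $K^{(i)}$. Strong convexity gives $r\ell^{-16}\|K-K^{(i)}\|_F^2\le2\ell^4$, so all entries of $\hat\Xi_FK$ are at most $3\ell^{10}$ in modulus. Therefore the residual
$$R_{ij}=\big(\zeta(z_i)-m_{ij}+(\hat\Xi_FK)_{ij}\big)_+\qquad(i\le n,\ j\in F)$$
vanishes off $Z$, has entries at most $M/2$, and satisfies
$$\|R\|_F^2\le r^2(G(\zeta)+o(1))_+^2+Cr^2\ell^{-16}.\tag{4}$$
Since $K$ is flat and $\mathbf 1^TK=0$, the entries of $2BK-\hat\Xi_FK$ are $\tilde O(r^{-1/2})$.

*Step 3: removing a small residual.* If $G(\zeta)\ge0$, set $R'=R$, $I_1=\emptyset$ and $\Delta=0$. If $G(\zeta)<0$, set $R'=0$ and $I_1=\{j:\|R_j\|^2>r\ell^{-4}\}$. By (4), $|I_1|\le Cr\ell^{-12}$. Let $\tilde R$ be $R$ with these columns set to zero, and define the $I_0\times F$ matrix
$$\Delta=\frac3{|I_0|}\Xi_{I_0}^T\tilde R .$$
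The columns $\Xi_{I_0}$ have not been used so far. Given the other columns and $R$, the entry $(2B\Delta)_{ij}$ is an average of $|I_0|$ independent variables with mean $\tilde R_{ij}$ and subgaussian norm $O(\|\tilde R_j\|)$. The entries of $\Delta$ and $2B\Delta^T$ are linear forms in $\Xi_{I_0}$. By Hoeffding's inequality and the row degree bound, w.o.p. $\Delta$ has entries $\tilde O(r^{-1/2})$ and
$$|(2B\Delta)_{ij}-\tilde R_{ij}|\le\frac{\ell\|\tilde R_j\|}{\sqrt{|I_0|}}\le\ell^{-1/2},\qquad|(2B\Delta^T)_{il}|\le\frac{\ell\sqrt M\|\tilde R\|_F}{|I_0|}\le C\ell^{-1/2}.$$

In both cases, let $\theta_j=M$ on $I_1$, $\theta_j=1+\max_{[-1,1]^k}|\zeta|$ on $I_0$, and $\theta_j=0$ elsewhere. On the indices larger than $k$ define the skew-symmetric matrix
$$T=-K+\Delta-\Delta^T+(\mathbf 1\theta^T-\theta\mathbf 1^T)/r .$$
We have $\|\theta\|_1=O(r/\ell)$, and w.o.p. all row sums of $2B$ are $r+\tilde O(\sqrt r)$. So the last term contributes $\theta_j+o(1)$ to $(2BT)_{ij}$. It follows that $T$ has entries $\tilde O(r^{-1/2})$, that $2BT$ has entries $\tilde O(1)$, and that uniformly in $i$ and $j>k$,
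$$m_{ij}-\zeta(z_i)+(2BT)_{ij}\ge-R'_{ij}-o(1).\tag{5}$$

*Step 4: the orthogonal matrix.* Let $a=\mathbf 1-w$ and
$$\Omega=\frac1r\begin{bmatrix}0&a\mathbf 1^T\\-\mathbf 1a^T&T\end{bmatrix},\qquad Q=e^\Omega U_S .$$
Then $\|\Omega\|_F=\tilde O(r^{-1/2})$, so $d(X,U_S)=o(1)$. Also $\|\Omega e_j\|=\tilde O(1/r)$ for $j>k$.

Let $b^T$ be row $i$ of $2B$. The first $k$ entries of $b^T\Omega$ are $-a^T+o(1)$. For $j>k$, entry $j$ is $((z_i+\mathbf 1)^Ta+(2BT)_{ij})/r=\tilde O(1/r)$. Hence $b^T\Omega^2e_j=-(\|a\|^2+o(1))/r$, and the higher powers contribute $\tilde O(r^{-3/2})$ to $b^Te^\Omega e_j$.

Note that $\zeta_w(z)=\|a\|^2/2-(z+\mathbf 1)^Ta$ and that $\mathbf 1^Tq_j=1+o(1)$ for $j>k$. By (5) and $\kappa>0$,
$$r(2BX)_{ij}=m_{ij}-\zeta_w(z_i)+\eta/2+(2BT)_{ij}+o(1)\ge-R'_{ij}\qquad(j>k).$$
For $j\le k$ we have $(2BX)_{ij}=u_j^T(z_i+w)+o(1)>0$. Thus $\Phi(X)\le\|R'\|_F^2/r^2$, and (4) completes the proof. $\square$

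### 4.3 Lower bound

The lower bound must hold for all $X$ in a neighborhood of fixed radius, where the problem is not convex. We use the following approximate Lagrange multipliers, constructed in Appendix B.

**Lemma 9.** *Let $\zeta,\phi$ be as in Lemma 4, and let $0<\epsilon'<1$. W.o.p., for every partition $\{k+1,\dots,r\}=H\cup F$ there is an $n\times F$ matrix $Y$, supported on $Z$ with entries in $[0,M]$, such that:*

*(i) for $j\in F$, $\|Y_j\|^2\le(1+\epsilon')r$, and the vector $\frac1r\sum_iY_{ij}(1,m_{ij},z_i)$ is within $\epsilon'$ of $\mathcal I(\phi\cdot(1,m,z))$;*

*(ii) $\|Y^T\hat\Xi e_l\|\le r$ for $l\in H$;*

*(iii) $|\langle Y,\hat\Xi_FK\rangle|\le\epsilon'r^2$ for every skew-symmetric $K$ with columns of norm at most one.*

Fix $C_0$, and consider matrices $X$ satisfying
$$\|XX^T-I\|_F\le C_0/r,\qquad\Phi(X)\le C_0,\qquad\|x_j-e_j\|\le1/4\quad(j>k).\tag{6}$$
Let $a_j$ consist of the first $k$ entries of $x_j$, and put
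$$v_j=x_j-x_{jj}e_j,\quad\rho_j=\|v_j\|,\quad s_j=h_j-1,\quad\eta=\mathbf 1^T(XX^T-I)\mathbf 1,$$
$$\pi_j(z)=h_jz^Ta_j+\tfrac12(h_j^2-1).$$
The matrix $D=X^TX-I$ also has Frobenius norm at most $C_0/r$, and
$$D_{jj}=x_{jj}^2+\rho_j^2-1,\qquad D_{jl}=x_{jj}x_{jl}+x_{ll}x_{lj}+v_j^Tv_l\quad(j\ne l).\tag{7}$$
So $|x_{jj}|\ge1-\rho_j^2-C_0/r$. Lemma 5 and Hölder's inequality give numbers $\omega_j\ge0$ such that, for every $j$ and every index set $H$,
$$s_j\ge p(v_j)-\rho_j^2-\omega_j,\qquad\sum_{j\in H}\omega_j\le C(|H|/r)^{2/3}.\tag{8}$$
Here $C$ depends on the tolerance in the definition of $p$.

Since $\|h\|^2=r+\eta$ and $|\eta|\le C_0$, we have $2\sum s_j\le C_0$. Summing (8), with tolerance one, gives
$$\sum_j(\rho_j+|s_j|)\le C.\tag{9}$$

**Proposition 10.** *Fix $k$, $C_0$ and $\epsilon>0$. W.o.p., for every $X$ satisfying (6) there is $H\subset\{k+1,\dots,r\}$ with $|H|\le\epsilon r$, containing all $j>k$ with $\rho_j>r^{-1/2}$, such that*
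$$\sqrt{\Phi(X)}\ge G(\zeta_X)-\epsilon,\qquad\text{where}\quad\zeta_X(z)=\sum_{j\in S\cup H}\pi_j(z)-z^T\mathbf 1-\frac\eta2 .$$

*Proof.* Let $H_L=\{j>k:\rho_j+|s_j|>L/r\}$. By (9), the sum of $L|H_L|$ over $L=1,2,4,\dots$ is at most $Cr$. So $L|H_L|\le\epsilon^2r$ for some $L$ bounded in terms of $\epsilon$. Take $H=H_L$, and let $F$ consist of the other indices larger than $k$.

For $j\in F$, (7) gives $x_{jj}=1+O(1/r)$, and also $\sum_F|x_{jj}-1|=o(1)$. Since $Xh=XX^T\mathbf 1$, we have $\sum_{j\le r}\pi_j(z)=z^T\mathbf 1+\eta/2+o(1)$. Hence
$$\sum_{j\in F}(z^Ta_j+\mathbf 1^Tv_j)=\sum_{j\in F}\pi_j(z)+o(1)=-\zeta_X(z)+o(1).\tag{10}$$

By (9), $\zeta_X$ lies in a fixed compact set. We may assume $G(\zeta_X)\ge\epsilon$. By compactness and Lemma 4, one of finitely many fixed functions $\phi$ satisfies $\mathcal I((\zeta_X-m)\phi)\ge G(\zeta_X)-\epsilon$. Take the corresponding $Y$ from Lemma 9, with $\epsilon'\le\epsilon$ chosen below.

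Let $V$ be the off-diagonal part of $X$ in the rows $H\cup F$ and the columns $F$. For $j\in F$,
$$r(2BX)_{ij}=m_{ij}x_{jj}+r(z_i^Ta_j+\mathbf 1^Tv_j)+r(\Xi V)_{ij}.$$
Multiply by $-Y_{ij}/r^2$ and sum. Using (i), (9), (10) and the Cauchy–Schwarz inequality, we get
$$(1+\epsilon)\sqrt{\Phi(X)}\ge G(\zeta_X)-C\epsilon-r^{-1}\langle\Xi^TY,V\rangle.\tag{11}$$

It remains to bound the last term. By (9), $\|V\|_F^2\le CL/r$. By the degree bounds, the off-diagonal entries of $(\Xi-\hat\Xi)^TY$ are $\tilde O(1)$. So replacing $\Xi$ by $\hat\Xi$ changes the inner product by $\tilde O(\sqrt r)$. We split what remains into three parts.

- By (ii), the rows in $H$ contribute at most $r\sqrt{|H|}\,\|V\|_F\le C\epsilon r$.
- By (7), the symmetric part of $V_{FF}$ has Frobenius norm $O(1/r)$. W.o.p., for every $j$, the rows $i$ with $(i,j)\in Z$ form a submatrix of $\hat\Xi$ of spectral norm $\tilde O(\sqrt r)$. Thus $\|\hat\Xi^TY\|_F=\tilde O(r^{3/2})$, and this part contributes $\tilde O(\sqrt r)$.
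- The skew-symmetric part of $V_{FF}$ therefore has columns of norm at most $L'/r$, with $L'\ge1$ bounded in terms of $\epsilon$. By (iii) with $\epsilon'=\epsilon/L'$, it contributes at most $\epsilon r$.

Substituting in (11) and rescaling $\epsilon$ proves the proposition. $\square$

## 5 Global and local optimum

### 5.1 Exact factorizations

*Proof of Theorem 1.* For (a), take an admissible $w$ with $G(\zeta_w)<0$. By continuity, $G(\zeta_{(1+\kappa)w}+\kappa)<0$ for small $\kappa>0$. Apply Proposition 8 with $\eta=0$.

For (b) and (c) we first prove the following claim, in which $C$ depends only on $\alpha$. For fixed $k$ and $\epsilon\le1/4$, w.o.p., if $Q\in\mathbb S$ and $U\in O(k)$ satisfy
$$\sum_{l,j\le k}|q_{lj}-u_{lj}|\le\epsilon,\qquad\|q_j-e_j\|\le\epsilon/k\quad(j>k),\tag{12}$$
then $\operatorname{cap}(U)\ge\alpha-C\epsilon^{1/3}$.

By Proposition 6, $\sum_{j>k}\rho_j\le C$ and $|h_j|\le C$, with $C$ independent of $k$. Use Lemma 5 with tolerance $\epsilon/k$. For $j>k$, completing the square in $s_j$ gives
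$$\pi_j(z)\ge s_j+z^Ta_j-\tfrac12(z^Ta_j)^2.\tag{13}$$
On the cube, $|z^Ta_j|\le\|a_j\|_1\le\sqrt k\rho_j$. So (8) gives $\pi_j\ge-3\epsilon\rho_j-\omega_j$.

For $j\le k$, Lemma 5 gives $h_j\ge\|a_j\|_1-\epsilon/k-o(1)$. Put $h_j'=\max\{h_j,\|u_j\|_1\}$. Then $\sum_{j\le k}|h_j'-h_j|\le3\epsilon$, the vector $w=Uh'$ is admissible, and
$$\zeta_w(z)=\sum_{j\le k}\big(h_j'z^Tu_j+\tfrac12(h_j'^2-1)\big)-z^T\mathbf 1 .$$
Apply Proposition 10 with a tolerance below $\epsilon$ and so small that $\sum_H\omega_j\le\epsilon$. We obtain $\zeta_Q\ge\zeta_w-C\epsilon$ on the cube. Since $\Phi(Q)=0$, it follows that $G(\zeta_w-C\epsilon)\le\epsilon$.

Let $\tau$ attain this minimum and put $\tau'=\tau+2\epsilon$. The triangle inequality in $L^3$ gives
$$\big(\mathrm E(\zeta_w+\tau'g)_+^3\big)^{1/3}\le(3\tau'^2/\alpha)^{1/3}+C\epsilon\le\big((3/\alpha)^{1/3}+C\epsilon^{1/3}\big)\tau'^{2/3}.$$
This proves the claim. Part (b) follows with $\delta=\epsilon/k^2$ and $\epsilon$ small.

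For (c), permute the columns as in Proposition 6, and relabel the indices so that $d_j=\|q_j-e_j\|$ is nonincreasing. Since $\sum d_j\le C$ and the harmonic series diverges, $kd_{k+1}\le\epsilon$ for some $k$ with $1\le k\le k_0(\epsilon)$. Let $P$ be the leading $k\times k$ block of $Q$, and let $U$ be its orthogonal polar factor. Then
$$\|P-U\|_F\le\operatorname{trace}(I-P^TP)=\operatorname{trace}(I-PP^T)=\sum_{j>k}\|a_j\|^2\le C\epsilon/k .$$
So $d(Q,U_S)\le C\sqrt\epsilon$, and (12) holds with $C\epsilon$ in place of $\epsilon$. The claim now gives (c). $\square$

*Proof of Corollary 2.* Sufficiency follows from Proposition 6. Conversely, suppose $n\le\alpha r^2$ along a subsequence. As a plane rotation $U$ tends to $I_2$, the admissible vector $\sum_j\|u_j\|_1u_j$ tends to $\mathbf 1$, so $\operatorname{cap}(U)\to\infty$. Fix a small nontrivial rotation with $\operatorname{cap}(U)>\alpha$. Apply Theorem 1(a), and note that deleting rows of $B$ only enlarges $\mathbb S$. $\square$

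### 5.2 Spurious local minimizers

*Proof of Theorem 3.* Since $\alpha>\alpha_k$, we have $G(\zeta_*)>0$. Define
$$f_*=\min_\eta\big\{2\eta^2/\lambda_0+G(\zeta_*-\eta/2)_+^2\big\}>0,$$
where only $\eta=0$ is allowed, with first term zero, if $\lambda_0=0$. Let $\eta_*$ be the minimizer and $\zeta_0=\zeta_*-\eta_*/2$. Then $G(\zeta_0)>0$, because otherwise the second term has zero derivative at $\eta_*$, forcing $\eta_*=0$.

By Lemma 4, the derivative of $G_+^2$ at $\zeta_0$ is $\zeta'\mapsto\sigma\zeta'(\bar z)$ with $\sigma>0$. By symmetry, $\bar z=\vartheta\mathbf 1$, and $\mu=1-|\vartheta|$ is positive. Stationarity gives $\eta_*=\sigma\lambda_0/8$.

Apply Proposition 8 with $w=-(1+\kappa)\mathbf 1$, $\eta=\eta_*$ and $\kappa$ arbitrarily small. The resulting $X$ has $\|XX^T-I\|_F=(1+o(1))|\eta_*|/r$. Hence the minimum of $8f/\lambda$ over the neighborhood is at most $f_*+o(1)$.

For the lower bound, let $d(X,(-I_k)_S)\le\delta$. We may assume $8f(X)/\lambda\le f_*+1$, so that (6) holds. Use Lemma 5 with tolerance $\mu/8$. For $j>k$, a convex combination of the two terms of $p$ gives $p(v_j)\ge|\vartheta|\|a_j\|_1+3\mu\rho_j/8$. For small $\delta$, (8) and (13) yield
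$$\pi_j(\bar z)\ge\mu\rho_j/4-\omega_j\qquad(j>k).\tag{14}$$

For $j\le k$, put $y_j=1+\mathbf 1^Ta_j$. By (7), $x_{jj}=-1+O(\rho_j^2)+o(1)$, and $x_{jl}+x_{lj}=O(\rho_j^2+\rho_l^2)+o(1)$ for distinct $j,l\le k$. So $y_j=O(\rho_j)+o(1)$ and $\sum_{j\le k}y_j=O(\sum_{j\le k}\rho_j^2)+o(1)$. Completing the square gives
$$\pi_j(\bar z)\ge-\vartheta+(1-\vartheta)s_j+\vartheta y_j-y_j^2/2 .$$
By (8), $s_j\ge\rho_j/2-\rho_j^2-o(1)$. Hence, for small $\delta$,
$$\sum_{j\le k}\pi_j(\bar z)\ge-k\vartheta+\frac\mu4\sum_{j\le k}\rho_j-o(1).\tag{15}$$

Apply Proposition 10 with an arbitrarily small tolerance. By (8), (14) and (15),
$$\zeta_X(\bar z)-\zeta_0(\bar z)\ge\frac{\eta_*-\eta}2+\frac\mu4\max_j\rho_j-o(1).$$
Finally, use the convexity of $G_+^2$ and $\|XX^T-I\|_F\ge|\eta|/r$:
$$\frac{8f(X)}\lambda\ge\frac{2\eta^2}{\lambda r^2}+G(\zeta_0)^2+\frac\sigma2(\eta_*-\eta)+\frac{\sigma\mu}4\max_j\rho_j-o(1).$$
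The minimum over $\eta$ of the first three terms is $f_*+o(1)$. Since $d(X,(-I_k)_S)\le2\max_j\rho_j+o(1)$, the stated inequality follows. In particular, a minimizer over the closed neighborhood lies in its interior. $\square$

## 6 Conclusions

For a dense uniform factor, the strict CPF determines every column only when $n\gg r^2$. At $n\sim\alpha r^2$, the possible deviations are described by a finite-dimensional capacity. For small $\alpha$, about $\pi/(2\alpha^2)$ columns can be reflected while the others are nearly preserved. Any larger fixed number of reflected columns gives a spurious local minimizer of the exterior point model.

For the order $n=200$ used in [17], the equation $n=\alpha_1r^2$ gives $r\approx12.5$. The success rates reported there for dense factors with equal column norms are 45% at $r=10$ and 98% at $r=15$. This agreement is only suggestive. Our results are asymptotic, they omit the row and column rescalings used in those experiments, and they do not estimate basins of attraction. Whether the reflected minimizers account for Phenomenon A remains open.

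## Appendix A: Proof of Lemma 7

Replace $\mathcal K$ and $\mathcal Y$ by nets of polynomially small mesh. Their cardinalities have logarithm $\tilde O(r^2)$. For an array $x=(x_{KY})$ indexed by the nets, let
$$\Lambda(x)=-\frac1\beta\log\sum_K\Big(\sum_Ye^{\beta x_{KY}}\Big)^{-1},\qquad\beta=r^{1/6}.$$
It differs from $\min_K\max_Yx_{KY}$ by $\tilde O(r^2/\beta)$. It is a composition of two log-sum-exp maps. By the chain rule, the absolute values of its second partial derivatives sum to $O(\beta)$, and those of its third partial derivatives sum to $O(\beta^2)$.

The coefficient of $\hat\xi_{il}$ in $\langle Y,\hat\Xi_FK\rangle$ is $(YK^T)_{il}$. By flatness and the row degree bound, it is $\tilde O(r^{-1/2})$. Replace the $O(r^3)$ entries of $\hat\Xi_F$, one at a time, by normal variables of variance $1/3$. By Taylor's formula, $\mathrm E\Lambda$ changes by $\tilde O(\beta^2r^{3/2})$.

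The resulting Gaussian process has covariance $\frac13\sum_{j,l}(Y_j^TY_l')(K_j^TK_l')$. The terms with $j=l$ form the covariance of
$$P(K,Y)=\tfrac1{\sqrt3}\sum_jY_j^T\Gamma^{(j)}K_j,$$
where the $\Gamma^{(j)}$ are independent standard Gaussian matrices. For $j\ne l$, the degree bounds give $|Y_j^TY_l'|=\tilde O(1)$. Also $\sum_{j,l}|K_j^TK_l'|\le r\|K^TK'\|_F=\tilde O(r^{3/2})$. By Gaussian interpolation [5], passing to $P$ changes $\mathrm E\Lambda$ by $\tilde O(\beta r^{3/2})$.

Next add $\frac1{\sqrt3}\sum_j\nu_j\|Y_j\|\|K_j\|$ to $P$, with independent standard normal $\nu_j$. This changes the expected min-max by $\tilde O(r^{3/2})$. The covariance of the new process exceeds that of $\mathcal A$ by
$$\tfrac13\sum_j\big(\|Y_j\|\|Y_j'\|-Y_j^TY_j'\big)\big(\|K_j\|\|K_j'\|-K_j^TK_j'\big)\ge0,$$
with equality if $K=K'$ or $Y=Y'$.

Gordon's inequality [6] (see also [1, Theorem 1]) applies to two finite Gaussian arrays with the same means. If the first has covariances at least those of the second, with equality whenever the minimizing indices agree, then its min-max is stochastically larger. All errors above are $\tilde O(r^{11/6})$, so the lower bound follows.

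For the upper bound, the minimax theorem gives $-\operatorname{val}(\mathcal K)=\min_Y\max_K\{-\langle Y,\hat\Xi_FK\rangle-\psi(Y)\}$. Repeat the argument with the roles of $K$ and $Y$ exchanged.

Finally, the degree bounds and Schur's test give $\|Y\|_2=\tilde O(\sqrt r)$. So $\operatorname{val}(\mathcal K)$ is Lipschitz in $\hat\Xi_F$, for the Frobenius norm, with constant $\sup\|Y\|_2\|K\|_F=\tilde O(r)$. The uniform law on $(-1,1)$ is a 1-Lipschitz image of the standard normal law. Hence an $L$-Lipschitz function of $\hat\Xi_F$ deviates from its mean by $t$ with probability at most $2e^{-t^2/(2L^2)}$ [12]. This proves the last statement. $\square$

## Appendix B: Proof of Lemma 9

Let $Y^0_{ij}=\phi(m_{ij},z_i,g_{ij})$ on $Z$, and zero elsewhere. By (3) and Lemma 4, w.o.p. $Y^0$ has entries at most $M$, satisfies (i) for all $j>k$, and has
$$\|Y_j^0\|=(1+o(1))\sqrt r,\qquad g_j^TY_j^0=(1/\sqrt2+o(1))r.\tag{16}$$
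It is independent of $\hat\Xi$. Given $Y^0$, the norm $\|Y^{0T}\hat\Xi e_l\|$ has second moment $\|Y^0\|_F^2/3$ and Lipschitz constant $\tilde O(\sqrt r)$. So w.o.p. (ii) holds for all $l>k$.

For a partition $H\cup F$, let $\mathcal Y$ be the compact convex set defined by the support and entry conditions, (i) and (ii). Call $H$ *good* if the degree bounds hold and, with probability at least $1-1/r$ over the $g_{ij}$, the restriction of $Y^0$ to $F$ lies in $\mathcal Y$ and satisfies (16). By the previous paragraph and Markov's inequality, w.o.p. all $H$ are good together.

Both $\mathcal Y$ and goodness depend only on the data and $\hat\Xi_H$. Condition on these for a good $H$. Let $\mathcal K_1$ be the set of matrices in (iii), and take $\psi=0$. It suffices to show, uniformly in the conditioning, that
$$\mathrm E\operatorname{val}(\mathcal K_1)\ge-o(r^2).\tag{17}$$
Indeed, Lemma 7 then gives $\operatorname{val}(\mathcal K_1)\ge-\epsilon'r^2$ except with probability $e^{-r^{3/2}}$, which allows a union bound over the at most $2^r$ partitions. The minimax theorem and $\mathcal K_1=-\mathcal K_1$ give (iii).

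First let $\mathcal K$ be a flat compact convex subset of $\mathcal K_1$. For skew-symmetric $K$ we have $\langle\Gamma,K\rangle=\langle(\Gamma-\Gamma^T)/2,K\rangle$. W.o.p. all columns of $(\Gamma-\Gamma^T)/2$ have norm at most $(1+o(1))\sqrt{r/2}$. By (16), for all $K\in\mathcal K$,
$$\sqrt3\,\mathcal A(K,Y^0)\ge\frac r{\sqrt2}\sum_j\|K_j\|-\sqrt r\sqrt{\frac r2}\sum_j\|K_j\|-o(r^2)=-o(r^2).$$
The exceptional event has probability $O(1/r)$, and $\sup|\mathcal A|$ has second moment $\tilde O(r^4)$. So Lemma 7 gives $\mathrm E\operatorname{val}(\mathcal K)\ge-o(r^2)$.

To remove the flatness assumption, let $(K,Y)$ be the unique saddle point on $\mathcal K_1\times\mathcal Y$ of
$$\langle Y,\hat\Xi_FK\rangle+\big(r\|K\|_F^2-\|Y\|_F^2\big)/\ell .$$
Let $(K',Y')$ be the saddle point when $\hat\Xi_F$ is replaced by $\hat\Xi_F-N$. Adding the four first order inequalities gives
$$\frac2\ell\big(r\|K-K'\|_F^2+\|Y-Y'\|_F^2\big)\le\langle Y,N(K'-K)\rangle+\langle Y-Y',NK\rangle .$$
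By the degree bounds, the right side is at most
$$\|N\|_F\big(\tilde O(\sqrt r)\|K-K'\|_F+\sqrt M\|Y-Y'\|_F\big).$$
So $K$ is an $\tilde O(r^{-1/2})$-Lipschitz function of $\hat\Xi_F$. It is also odd, and hence has mean zero.

For unit vectors $x,y$, the variable $x^TKy$ is therefore subgaussian with constant $\tilde O(r^{-1/2})$. Take union bounds over the coordinate vectors and over a $1/4$-net of the sphere. They show that w.o.p. $K$ lies in a fixed flat compact convex set $\mathcal K\subset\mathcal K_1$. On this event $\operatorname{val}(\mathcal K_1)\ge\operatorname{val}(\mathcal K)-O(r^2/\ell)$. Both values are polynomially bounded, so (17) follows. $\square$

## References

1. D. Akhtiamov, D. Bosch, R. Ghane, N. K. Varma, B. Hassibi, A novel Gaussian min-max theorem and its applications, arXiv:2402.07356.
2. S. Boucheron, G. Lugosi, P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.
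3. O. Bousquet, A. Elisseeff, Stability and generalization, *J. Mach. Learn. Res.* 2 (2002).
4. S. Chatterjee, A simple invariance theorem, arXiv:math/0508213.
5. S. Chatterjee, An error bound in the Sudakov–Fernique inequality, arXiv:math/0510424.
6. Y. Gordon, Some inequalities for Gaussian processes and applications, *Israel J. Math.* 50 (1985).
7. P. Groetzner, M. Dür, A factorization method for completely positive matrices, *Linear Algebra Appl.* 591 (2020).
8. K. Huang, N. D. Sidiropoulos, A. Swami, Non-negative matrix factorization revisited: uniqueness and algorithm for symmetric decomposition, *IEEE Trans. Signal Process.* 62 (2014).
9. J. H. Kim, J. R. Roche, Covering cubes by random half cubes, with applications to binary neural networks, *J. Comput. System Sci.* 56 (1998).
10. R. Krone, K. Kubjas, Uniqueness of nonnegative matrix factorizations by rigidity theory, *SIAM J. Matrix Anal. Appl.* 42 (2021).
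11. H. Laurberg, M. G. Christensen, M. D. Plumbley, L. K. Hansen, S. H. Jensen, Theorems on positive data: on the uniqueness of NMF, *Comput. Intell. Neurosci.* (2008).
12. M. Ledoux, *The Concentration of Measure Phenomenon*, AMS, 2001.
13. S. Oymak, J. A. Tropp, Universality laws for randomized dimension reduction, with applications, *Inf. Inference* 7 (2018).
14. M. D. Plumbley, Conditions for nonnegative independent component analysis, *IEEE Signal Process. Lett.* 9 (2002).
15. C. Thrampoulidis, S. Oymak, B. Hassibi, Regularized linear regression: a precise analysis of the estimation error, *Proc. COLT* (2015).
16. R. Y. Zhang, Nonnegative low-rank matrix recovery can have spurious local minima, arXiv:2505.03717.
17. Z. Zhang, B. Li, Exterior point method for completely positive factorization, arXiv:2102.08048.
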